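# Single-index composite quantile regression for massive heterogeneous data: the sharp number of blocks

Claude

*Autonomous unpublished manuscript*

**Abstract**

Divide-and-conquer composite quantile regression (CQR) for single-index models has been studied for an i.i.d. sample of size $n$ cut into a fixed number $M$ of blocks. We let $M$ grow and give every block its own link, design and error law, so that only the index is shared. The links are nondegenerate and have $s\ge2$ bounded derivatives. The covariates are bounded, with fixed dimension and bounded densities. The errors have bounded densities and put most of their mass on a fixed interval, but need no moments. We construct a one-pass estimator that is root-$n$ consistent and asymptotically normal whenever $M=o(n^{1-1/(2s)})$. Under a compactness condition, its covariance is the inverse of the total semiparametric information. For blocks of comparable size, the condition on $M$ is necessary for a uniform normal limit at rate $\sqrt n$, even if all data are pooled. Beyond this threshold, as long as $n/M$ exceeds a constant, the minimax rate for such blocks is $(M^s/n^{s+1})^{1/3}$ up to a subpolynomial factor.

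**Keywords:** Single-index model; Composite quantile regression; Massive data; Incidental parameters; Minimax rate.

**MSC:** 62G08; 62G20; 62C20.

## 1. Introduction

A single-index model lets the response depend on the covariates through one linear combination. A massive dataset is often collected at many sites, which may share this combination and little else. We therefore consider $M$ blocks of sizes $n_1,\dots,n_M$, with $n=\sum_jn_j$, and the model

$$Y_{ji}=g_{0j}(\mathbf X_{ji}^\top\gamma_0)+\varepsilon_{ji},\qquad i\le n_j,\quad j\le M. \tag{1.1}$$

Here $\gamma_0\in\mathbb R^p$, with $p\ge2$ fixed, is a unit vector with positive first component. Observations are independent, and identically distributed within each block. The error $\varepsilon_{ji}\sim F_j$ is independent of $\mathbf X_{ji}$. The links, designs and error laws are unknown and may differ between blocks.

Jiang and Yu (2020) studied identical blocks and a twice differentiable link $g_0$, using the CQR loss of Zou and Yuan (2008). Their Theorem 2.1 for $M=1$, and their Theorem 3.1 for fixed $M$, state that

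$$\sqrt n(\hat\gamma-\gamma_0)\xrightarrow{L}N(0,R_1\mathbf S^-),\qquad \mathbf S=E\{g_0'(\mathbf X^\top\gamma_0)^2\operatorname{Var}(\mathbf X\mid\mathbf X^\top\gamma_0)\}. \tag{1.2}$$

Here $R_1$ is the CQR variance factor and $\mathbf S^-$ is the Moore–Penrose inverse.

For one homogeneous sample, smaller variances are available from weighted CQR (Jiang et al., 2016) and from efficient scores (Ma and Zhu, 2013). Xu et al. (2026) obtain an efficient estimator under a Gaussian design, a $C^6$ link and Gaussian-mixture errors. Growing numbers of blocks have been studied for homogeneous quantile regression (Chen et al., 2019; Volgushev et al., 2019).

For heterogeneous data, Zhao et al. (2016), Duan et al. (2022) and Gu and Chen (2023) allow a finite-dimensional parameter to vary between blocks. The debiased estimator of Gu and Chen permits $M=o(n^{2/3})$. In (1.1), every block brings three unknown functions. We know of no earlier determination of the admissible number of blocks in this version of the problem of Neyman and Scott (1948).

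We work under Conditions C1–C3 of the Appendix. They require bounded covariates with bounded densities, nondegenerate links with $s\ge2$ bounded derivatives, and errors with bounded densities and most of their mass on a fixed interval. The contributions are as follows.

(1) A one-pass estimator is root-$n$ consistent and asymptotically normal if $M=o(n^{1-1/(2s)})$, whatever the block sizes. For identical blocks and $s=2$, this extends (1.2) from fixed $M$ to $M=o(n^{3/4})$. It also replaces $R_1$ by the inverse Fisher information.

(2) For heterogeneous blocks of comparable size, this condition cannot be weakened by any method. A uniform normal limit at rate $\sqrt n$ requires $M=o(n^{1-1/(2s)})$, and uniform root-$n$ consistency requires $M=O(n^{1-1/(2s)})$.

(3) For such blocks, we determine the minimax exponent for all larger $M$, up to a constant multiple of $n$.

Several ingredients are borrowed. Removing a smooth function by local contrasts is familiar from partially linear models (Yatchew, 1997; Wang et al., 2011). Shen et al. (2020) exploit unusually close design points in variance estimation. Our criterion for fitting a score is that of Cox (1985). Priors that perturb the design and the regression function together go back to Robins et al. (2009). We also recall rough random design densities being used for lower bounds in variance estimation by Aronow and Lopatto (2026). No result of these papers is needed in the proofs.

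Section 2 gives the estimator and its limit law. Section 3 gives the rates and lower bounds, and Section 4 concludes. Conditions and proofs are in the Appendix.

## 2. Projected CQR method for single-index models

### 2.1. Projected CQR method

Write $\mathbf X=(X_1,V^\top)^\top$, $U(\beta)=X_1+V^\top\beta$ and $\gamma(\beta)=(1,\beta^\top)^\top/(1+|\beta|^2)^{1/2}$. With $\gamma_0=\gamma(\beta_0)$ and rescaled links $g_j$, block $j$ follows $Y=g_j(U(\beta_0))+\varepsilon$.

Fix an integer $s\ge2$ and a constant $L$. Let $\mathcal G(L)$ consist of the functions on $\mathbb R$ whose derivatives of orders $0,\dots,s-1$ are bounded by $L$, the last being $L$-Lipschitz.

Let $\Phi$ be the standard normal distribution function. For an integer $K\ge2$, let $\psi(e)$ be the vector with components

$$\Phi\{\sqrt K(e-c_k)\},\qquad c_k=k/K,\quad |k|\le K^2.$$

Up to an additive constant, $\mathbf v^\top\psi$ is a smoothed CQR score with weights $\mathbf v$. The method also uses a piece size $m$ and a bin width $\ell$.

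**Step 2.1 (Division).** Cut block $j$ into $\lfloor n_j/m\rfloor$ pieces of size $m$ and discard the remainder. Let $N$ be the total number of pieces.

**Step 2.2 (Local pilot).** In each piece, use the first $\lceil\sqrt m\rceil$ observations. Let $(\tilde\beta,\tilde g)$ minimize, to within $1/m$, the mean of $\rho\{Y-g(U(\beta))\}$ over $|\beta|\le L$ and $g\in\mathcal G(2L+1)$, where $\rho'=\Phi-1/2$. Let $\hat{\mathbf d}$ be the sample mean of $\psi'$ and $\hat\Omega$ the sample covariance of $\psi$, both at the resulting residuals. Put

$$\hat{\mathbf v}=(\hat\Omega+\mathbf I)^{-1}\hat{\mathbf d},\qquad \hat\iota=\hat{\mathbf v}^\top\hat{\mathbf d},\qquad \hat\sigma^2=\hat{\mathbf v}^\top\hat\Omega\hat{\mathbf v}\le\hat\iota .$$

**Step 2.3 (Projection).** Given a value $\beta$, group the other observations of the piece according to the bin $[k\ell,(k+1)\ell)$ that contains $U_i=U_i(\beta)$. Within each bin, regress $V_i$ by least squares on the polynomials in $U_i$ of degree less than $s$, and call the residuals $Z_i$. Let $w_i$ be $\tilde g'$ at the center of the bin. The piece returns

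$$\mathbf t=\sum_iw_iZ_i\,\hat{\mathbf v}^\top\psi\{Y_i-\tilde g(U_i)\},\qquad A=\hat\iota G,\qquad B=\hat\sigma^2G, \tag{2.1}$$

where $G=\sum_iw_i^2Z_iZ_i^\top$.

**Step 2.4 (Combination).** Let $R=\lceil(\log_2n)/10\rceil$ and $N_0=\lfloor N/(K2^{R+1})\rfloor$. Take the pieces in storage order.

- Round $0$ uses $R$ pieces and returns the coordinatewise median $\beta^{(0)}$ of their pilots $\tilde\beta$.
- Round $r=1,\dots,R$ uses the next $N_r=2^rN_0$ pieces.
- Round $R+1$ uses all $N_{R+1}$ remaining pieces.

For $r\ge1$, let $\mathbf t_r,A_r,B_r$ be the sums of (2.1) over round $r$, evaluated at $\beta^{(r-1)}$. Set $\beta^{(r)}=\beta^{(r-1)}+A_r^-\mathbf t_r$. The output is

$$\hat\beta=\beta^{(R+1)},\qquad \hat\gamma=\gamma(\hat\beta),\qquad \hat\Sigma=A_{R+1}^-B_{R+1}A_{R+1}^- .$$

Each observation is read once. In each round $r\ge1$ in which it takes part, a block reports $O(p^2)$ numbers.

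### 2.2. Asymptotic properties

The difficulty of the problem is measured by

$$T_n=M^{2s}/n^{2s-1}.$$

Thus $T_n\to0$ exactly when $M=o(n^{1-1/(2s)})$. In that case take

$$\lambda_n=\min\{T_n^{-1/(6s)},\log n\},\qquad m=\lceil\lambda_n^2n^{1/(2s)}\rceil,\qquad \ell=\lambda_n^{-1}n^{-1/(2s)}. \tag{2.2}$$

Let $\mathcal P_n$ be the class of models with the given block sizes that satisfy C1–C3.

**Theorem 2.1.** Suppose that C1–C3 hold and $M=o(n^{1-1/(2s)})$, and use (2.2). For every fixed $K\ge2$, uniformly over $\mathcal P_n$,

$$\hat\Sigma^{-1/2}(\hat\beta-\beta_0)\xrightarrow{L}N(0,\mathbf I),\qquad P(n\hat\Sigma\preceq C\,\mathbf I)\to1, \tag{2.3}$$

where $C$ is a constant. The same holds for a sequence $K=K_n\to\infty$ that depends only on $p,s,L$ and the sequence $M$.

Let $I(F)=\int f'^2/f$ if $F$ has an absolutely continuous density $f$, and $I(F)=\infty$ otherwise. With expectations taken in block $j$, define

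$$S_j=E\{g_j'(U(\beta_0))^2\operatorname{Var}(V\mid U(\beta_0))\},\qquad \mathcal I_n=\sum_{j=1}^M\frac{n_j}nI(F_j)S_j .$$

The matrix $I(F_j)S_j$ is the usual semiparametric information of one observation from block $j$.

**Theorem 2.2.** Assume the conditions of Theorem 2.1 and take $K=K_n$.

(a) If the compactness condition C4 also holds, then $(n\mathcal I_n)^{1/2}(\hat\beta-\beta_0)\xrightarrow{L}N(0,\mathbf I)$.

(b) If all observations have one fixed distribution, with error law $F$, then

$$\sqrt n(\hat\gamma-\gamma_0)\xrightarrow{L}N\big(0,\mathbf S^-/I(F)\big).$$

The limit is zero when $I(F)=\infty$.

### 2.3. Asymptotic relative efficiency

Let $q_k$ be the error quantiles used by an ordinary CQR estimator, and let $\chi=\sum_k1\{\varepsilon>q_k\}$. Then $R_1=\operatorname{Var}(\chi)/\{\sum_kf(q_k)\}^2$. If $I(F)<\infty$, then $\sum_kf(q_k)=\operatorname{Cov}\{\chi,-f'(\varepsilon)/f(\varepsilon)\}$. By the Cauchy–Schwarz inequality, the efficiency of $\hat\gamma$ relative to (1.2) is

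$$R_1I(F)\ge1$$

for every choice of quantile levels.

## 3. Projected CQR method for very many blocks

### 3.1. Rate of the resulting estimator

When $T_n$ is large, the bins must be so narrow that most contain at most $s$ points. Such bins contribute nothing to (2.1). The same method still applies, with

$$m=\lfloor\min\{n/(2M),\,n^{1/(2s)}\}\rfloor,\qquad \ell=(nm^s)^{-1/(3s)},\qquad K=2. \tag{3.1}$$

**Theorem 3.1.** There is a constant $m_0=m_0(p,s,L)$ with the following property. If C1–C3 hold, $n/M\ge m_0$ and (3.1) is used, then uniformly over $\mathcal P_n$,

$$|\hat\beta-\beta_0|=O_p\big\{n^{-1/2}(1+T_n)^{1/6}\big\}=O_p\big\{n^{-1/2}+(M^s/n^{s+1})^{1/3}\big\}.$$

### 3.2. Lower bounds

In the next theorem, estimators have unrestricted access to all the data.

**Theorem 3.2.** Suppose that $\max_jn_j\le2n/M$ and that $L$ exceeds a constant depending on $p$ and $s$.

(a) If $\limsup T_n>0$, no estimators $(\hat\beta,\hat\Sigma)$ satisfy (2.3) uniformly over $\mathcal P_n$.

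(b) For every $\eta\in(0,1/6)$ there is $c_\eta>0$ such that, for all $n$ and $M$,

$$\inf_{\hat\beta}\sup_{\mathcal P_n}P\big\{|\hat\beta-\beta_0|\ge c_\eta n^{-1/2}(1+T_n)^{1/6-\eta}\big\}\ge\frac14 .$$

Both statements remain true if the errors are known to be $N(0,1)$, the links are increasing on the range of the index, and the design densities are bounded away from zero on the unit ball.

**Remark 3.1.** For $s=2$ and blocks of comparable size, the theorems give the following picture.

| Number of blocks | What is possible uniformly over $\mathcal P_n$ |
|---|---|
| $M=o(n^{3/4})$ | The root-$n$ normal limit (2.3) |
| $M\asymp n^{3/4}$ | The root-$n$ rate, but not (2.3) |
| $M\asymp n^a$, $3/4<a<1$ | Minimax rate $n^{-1+2a/3+o(1)}$ |
| $m_0\le n/M=O(1)$ | Minimax rate $n^{-1/3+o(1)}$ |

The last rate is the same for every $s\ge2$.

**Remark 3.2.** The least favorable designs differ between blocks and have no common modulus of continuity. Theorem 3.2 does not exclude larger $M$ when the blocks are identical or the designs are uniformly smooth.

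## 4. Conclusion

Under C1–C3, a common index can be estimated at the root-$n$ rate, with a normal limit, from $o(n^{1-1/(2s)})$ blocks that share nothing else. For blocks of comparable size this order is sharp, and a cube-root regime follows it.

The method uses $O(\log n)$ rounds, whereas that of Jiang and Yu uses one. It also requires continuous covariates and a known bound $L$. When $T_n\to\infty$, a factor $T_n^{o(1)}$ remains between our upper and lower bounds.

## Appendix

The following conditions are imposed on every block.

**C1.** $|\beta_0|\le L$, $|\mathbf X|\le L$, and $\mathbf X$ has a density bounded by $L$.

**C2.** $g_j\in\mathcal G(L)$ and $E\,g_j'(U(\beta_0))^2\ge1/L$.

**C3.** $F_j$ has a density bounded by $L$, and $F_j([-L,L])\ge3/4$.

**C4** (only for Theorem 2.2(a)). The design densities lie in a fixed compact subset of $L^1$. The $F_j$ lie in a fixed weakly compact set on which $I$ is finite and continuous.

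**Remark.** C1–C3 require no lower bound or smoothness for any density. C4 covers, for example, finitely many designs together with normal, Cauchy or Student errors whose parameters range over a compact set.

Constants $c,C$ and those implied by $\lesssim$ may depend on $p,s,L,K$, unless stated otherwise. By C3, the equation $E\Phi(\varepsilon-t)=1/2$ has a unique root. This root lies in $[-L-1,L+1]$ and is weakly continuous in $F$. For the upper bounds we move it into the link. We may thus assume

$$E\Phi(\varepsilon)=1/2,\qquad g_j\in\mathcal G(2L+1),\qquad P(|\varepsilon|\le2L+1)\ge3/4 .$$

Within a piece we drop $j$ and write $U^0=U(\beta_0)$ and $\Delta=g-\tilde g$. Let $\mathbf d=E\psi'(\varepsilon)$ and $\Omega=\operatorname{Var}\psi(\varepsilon)$. Define $\mathbf v,\iota_K,\sigma_K^2$ from $\mathbf d,\Omega$ as in Step 2.2.

**Lemma 1.** We have $\iota_K\ge c_*>0$, with $c_*$ independent of $K$, and $\sigma_K^2\ge c(K)>0$. As $K\to\infty$, $\iota_K\to I(F)$. Under C4, both $\iota_K$ and $\sigma_K^2$ converge to $I(F)$ uniformly.

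**Proof.** Completing the square gives

$$\iota_K=\max_{\mathbf u}\{2E\,\mathbf u^\top\psi'(\varepsilon)-\operatorname{Var}\mathbf u^\top\psi(\varepsilon)-|\mathbf u|^2\}.$$

Given $\chi$ with $\chi'\in C_c^\infty$, take $u_k=\chi'(c_k)/K$. Then $|\mathbf u|^2=O(1/K)$. Comparing Riemann sums with Gaussian convolutions shows that $\mathbf u^\top\psi\to\chi-\chi(-\infty)$ and $\mathbf u^\top\psi'\to\chi'$ uniformly. Hence, uniformly in $F$,

$$\iota_K\ge2E\chi'(\varepsilon)-E\chi^2(\varepsilon)-o(1). \tag{A.1}$$

Let $\chi$ be a small multiple of a bounded nondecreasing function with slope one on $[-2L-1,2L+1]$. This bounds $\iota_K$ below for large $K$. For the finitely many other $K$, use $\iota_K\ge|\mathbf d|^2/(1+|\Omega|)$ and the positivity of the components of $\psi'$.

For a unit vector $\mathbf u$, the function $\mathbf u^\top\psi$ is analytic and nonconstant. By compactness, the measure of $\{|e|\le2L+1:|\mathbf u^\top\psi(e)-a|\le t\}$ tends to zero with $t$, uniformly in $\mathbf u$ and $a$. C3 then gives $\Omega\succeq c\,\mathbf I$. Since $|\mathbf v|\ge\iota_K/|\mathbf d|$, we get $\sigma_K^2\ge c$.

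Huber (1964, Theorem 3) proved that $I(F)=\sup(E\chi')^2/E\chi^2$ over $\chi\in C_c^1$ with $E\chi^2>0$, including the infinite case. By scaling and smoothing, $I(F)=\sup_{\chi\in C_c^\infty}(2E\chi'-E\chi^2)$. So (A.1) gives $\liminf\iota_K\ge I(F)$. Under C4 this is uniform, by weak continuity of each functional and a finite covering.

Finally, if $I(F)<\infty$, integration by parts gives $\iota_K^2\le\sigma_K^2I(F)$. Therefore $\iota_K^2/I(F)\le\sigma_K^2\le\iota_K\le I(F)$. ∎

**Lemma 2.** Put $\hat e=|\hat{\mathbf d}-\mathbf d|+|\hat\Omega-\Omega|$, and let $E_X$ integrate over a fresh covariate. As $m\to\infty$,

$$e_m:=\sup E\big\{|\tilde\beta-\beta_0|+\hat e+E_X|\Delta(U^0)|+E_X|\Delta'(U^0)|\big\}\to0,$$

where the supremum is over all blocks satisfying C1–C3.

**Proof.** The candidate regression functions form a totally bounded class in the supremum norm on $|\mathbf x|\le L$. The loss differences are bounded and Lipschitz in the candidate. Hoeffding's inequality on finite nets therefore gives a uniform law of large numbers, also uniform over distributions.

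For bounded $t$ we have $E\{\rho(\varepsilon+t)-\rho(\varepsilon)\}\ge ct^2$. So $\delta=g(U^0)-\tilde g(U(\tilde\beta))$ satisfies $E_X\delta^2\to0$ in probability.

We use the following fact. If $\varphi'$ is $C$-Lipschitz on a bounded interval, then for bounded $d>0$,

$$\operatorname{Leb}\{|\varphi|\le t,\ |\varphi'|\ge d\}\lesssim t/d^2. \tag{A.2}$$

To see this, cut the interval into $O(1/d)$ parts of length at most $d/(2C)$. On each part that meets the set, $|\varphi'|\ge d/2$, so that part contributes at most $4t/d$.

Let $\theta=\beta_0-\tilde\beta\ne0$. Fix $U(\tilde\beta)$ and the component of $V$ orthogonal to $\theta$. In the remaining coordinate, $\delta$ has derivative $|\theta|g'(U^0)$. By C2, $P(|g'(U^0)|\ge c)\ge c$. Hence C1 and (A.2) give

$$c\le Ct/|\theta|^2+E_X\delta^2/t^2\qquad\text{for all }t>0.$$

Thus $\theta\to0$ in probability, and then $E_X|\Delta(U^0)|\to0$. Applying (A.2) to $\Delta$ gives $E_X|\Delta'(U^0)|\to0$. The same uniform law, applied to $\psi$, $\psi'$ and $\psi\psi^\top$, gives $\hat e\to0$. All these variables are bounded, so their means tend to zero. ∎

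Now fix $\beta$, put $\theta=\beta_0-\beta$, and assume $|\theta|,\ell\le1$. Call an observation in Step 2.3 *active* if its bin contains more than $s$ observations. Let $\nu$ be the number of active observations, and put

$$\alpha=\min\{1,(m\ell)^s\},\qquad r_i=\hat e+|\Delta(U_i)|+|\Delta'(U_i)|+\ell+|\theta|,\qquad Q=\sum_{i\text{ active}}r_i .$$

Let $\mathcal H$ be the σ-field generated by the pilot sample and all covariates of the piece. Put $\xi=\mathbf t-E(\mathbf t\mid\mathcal H)$.

**Lemma 3.**

(a) $|\mathbf t-A\theta-\xi|\lesssim\ell^s\nu+|\theta|Q$ and $|\operatorname{Var}(\xi\mid\mathcal H)-B|\lesssim Q$.

(b) Each of $|G|,|A|,|B|,Q$ is $O(\nu)$. Moreover,
$$E\nu+E|\xi|^2\lesssim m\alpha,\qquad E\nu^2\lesssim m^2\alpha,\qquad EQ\lesssim m\alpha(e_m+\ell+|\theta|).$$

(c) If $m$ is large and $\ell,|\theta|$ are small, then $EA\succeq c\,m\alpha\mathbf I$, with $c$ independent of $K$, and $EB\succeq c(K)m\alpha\mathbf I$.

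**Proof.** (a) The $U_i$ are almost surely distinct, so $Z_i=0$ for inactive $i$. In a bin with $k$ points, $\sum|Z_i|^2\le\sum|V_i|^2\lesssim k$, and hence $\sum|Z_i|\lesssim k$. Since $\Delta,\Delta'$ are Lipschitz and $r_i\ge\ell$, the $r_i$ within one bin are comparable. Therefore

$$\sum_i(|Z_i|+|Z_i|^2)\lesssim\nu,\qquad \sum_i(|Z_i|+|Z_i|^2)r_i\lesssim Q. \tag{A.3}$$

With the pilot fixed, let $\Psi(t)=\hat{\mathbf v}^\top E\psi(\varepsilon+t)$. Its derivatives are bounded, and $|\Psi'(0)-\hat\iota|\lesssim\hat e$. The residual is

$$Y_i-\tilde g(U_i)=\varepsilon_i+\Delta(U_i)+g(U_i+V_i^\top\theta)-g(U_i).$$

Its score therefore has conditional variance $\hat\sigma^2+O(r_i)$ and conditional mean

$$\Psi(\Delta(U_i))+\hat\iota\,w_iV_i^\top\theta+O(|\theta|r_i).$$

On each bin, $\Psi\circ\Delta$ is within $O(\ell^s)$ of a polynomial of degree less than $s$. The $Z_i$ are orthogonal to that polynomial, and $w_i$ is constant on the bin. Also $\sum w_i^2Z_iV_i^\top=G$. Now (a) follows from (A.3).

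(b) The density of $U(\beta)$ is bounded. So, given its covariate and the pilot, an observation is active with probability $O(\alpha)$. Combine this with (A.3), Lemma 2 and $\nu\le m$.

(c) Let $f_U$ be the density of $U(\beta)$, and let $w(u)$ be the weight of the bin containing $u$. Call $u$ *good* if $f_U(u)\ge c_1$ and $|w(u)|\ge c_1$. Note that $P(f_U(U)<c_1)\le Cc_1$. For small $c_1$, Condition C2 and Lemmas 1 and 2 show that, with probability at least $1/2$, the pilot satisfies

$$P_X(U\text{ is good})\ge c,\qquad \hat\iota\ge c_*/2,\qquad \hat\sigma^2\ge c(K)/2.$$

Condition on such a pilot. At a good $u$, the conditional density of $V$ is at most $L/c_1$, so $\operatorname{Var}(V\mid U=u)\succeq c\,\mathbf I$.

Let $\Pi$ be the residual projection in a bin with $k$ good points. Since $0\le\Pi_{ii}\le1$ and $\sum_i(1-\Pi_{ii})\le s$,

$$E\Big(\sum_{\rm bin}w_i^2Z_iZ_i^\top\,\Big|\,(U_i)\Big)\succeq\sum_{\rm bin}w_i^2\Pi_{ii}\operatorname{Var}(V\mid U_i)\succeq c\,(k-s)_+\mathbf I .$$

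There are $O(1/\ell)$ bins, each of probability $O(\ell)$. So in at least $c/\ell$ of them the good set has probability at least $c\ell$. In such a bin, $k$ is binomial with mean $x\asymp m\ell$, and

$$E(k-s)_+\ge\max\{x-s,\ P(k=s+1)\}\gtrsim\min(x,x^{s+1}).$$

Summing over these bins proves (c). ∎

**Proof of Theorems 2.1 and 3.1.** At most $Mm$ observations are discarded. This number is $o(n)$ under (2.2) and at most $n/2$ under (3.1). In both cases $m\lesssim n^{1/4}\log^2n$ and $\alpha\ge n^{-1/3}$. Hence, for $1\le r\le R+1$,

$$N_r\alpha\gtrsim n^{1/4},\qquad \bar n_r:=N_rm\alpha\asymp2^{r-R}n\alpha .$$

Let $\delta_0$ be a small constant, and let $m$ be so large that $e_m\le\delta_0/(4\sqrt p)$ and Lemma 3(c) applies. This determines $m_0$. Put $\theta_r=\beta_0-\beta^{(r)}$. By the inequalities of Markov and Hoeffding, $P(|\theta_0|>\delta_0)\le e^{-R/8}$.

Let $\nu_r,Q_r,\xi_r$ denote sums over round $r$. Condition on the earlier rounds, and suppose $|\theta_{r-1}|\le\delta_0$. The pieces of round $r$ are independent. By Lemma 3 and Chebyshev's inequality, except with probability $O(n^{-1/4})$,

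$$A_r\succeq c\,\bar n_r\mathbf I,\qquad B_r\succeq c(K)\bar n_r\mathbf I,\qquad \nu_r\le C\bar n_r,\qquad Q_r\le C\delta_0\bar n_r. \tag{A.4}$$

For fixed $x\ge1$, we also have $|\xi_r|\le x2^{(R-r)/2}\bar n_r^{1/2}$, except with probability $O(x^{-2}2^{r-R})$. On these events Lemma 3(a) gives

$$|\theta_r|\le C\delta_0|\theta_{r-1}|+C\ell^s+Cx2^{R-r}(n\alpha)^{-1/2}.$$

Choose $\delta_0$ so that $C\delta_0\le2^{-6}$. The last two terms tend to zero uniformly in $r$, so $|\theta_r|\le\delta_0$ and the induction continues. Since $2^{-6R}\le n^{-3/5}$, with probability at least $1-Cx^{-2}-o(1)$,

$$|\theta_R|+|\theta_{R+1}|\lesssim\ell^s+x(n\alpha)^{-1/2}. \tag{A.5}$$

Under (3.1), $\ell^s=(n\alpha)^{-1/2}\asymp n^{-1/2}(1+T_n)^{1/6}$. This proves Theorem 3.1.

Under (2.2), we have $m\ell\to\infty$ and $\ell^s=o(n^{-1/2})$. So (A.5) gives $\theta_R=O_p(n^{-1/2})$, and Lemma 3(b) gives $Q_{R+1}=o_p(n)$. By Lemma 3(a),

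$$\hat\beta-\beta_0=A_{R+1}^{-1}\xi_{R+1}+o_p(n^{-1/2}).$$

Condition on the earlier rounds, all pilot samples and all covariates. Then $\xi_{R+1}$ is a sum of independent centered vectors bounded by $C\sqrt m=o(\sqrt n)$. Its covariance is $B_{R+1}+o_p(n)$. By (A.4), the eigenvalues of $A_{R+1}$ and $B_{R+1}$ are of order $n$. The Lindeberg theorem gives the first part of (2.3).

Since $B_{R+1}\preceq A_{R+1}$, we have $\hat\Sigma\preceq A_{R+1}^{-1}$. As $N_{R+1}\ge N/2$, this gives the second part of (2.3), with $C$ independent of $K$. All bounds are uniform over $\mathcal P_n$ and over the block sizes.

For each fixed $K$, the following quantities thus tend to zero uniformly:

- the bounded Lipschitz distance to the normal law in (2.3);
- $P(n\hat\Sigma\not\preceq C\mathbf I)$ and $P(|\theta_R|>1/K)$;
- $E|\hat\iota-\iota_K|+E|\hat\sigma^2-\sigma_K^2|$, by Lemma 2.

Choose $K_n\to\infty$ so slowly that, at $K=K_n$, each is eventually at most $1/K_n$. This completes the proof of Theorem 2.1. ∎

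**Proof of Theorem 2.2.** (a) We first show that, as $n\to\infty$ and $\beta-\beta_0\to0$,

$$E|G/m-S_j|\to0\quad\text{uniformly over the pieces.} \tag{A.6}$$

For given $\beta$, the matrix $G$ does not involve $K$.

Let $\mu_\beta(u)=E(V\mid U(\beta)=u)$, and let $f_X$ be the design density. For a Lipschitz function $\mu$ bounded by $L$,

$$E|(\mu_\beta-\mu)(U(\beta))|=\int\Big|\int\{y-\mu(u)\}f_X(u-y^\top\beta,y)\,dy\Big|\,du .$$

The right side is continuous in $(\beta,f_X)$, with the $L^1$ topology on $f_X$. Fix $\epsilon>0$. By compactness and the density of Lipschitz functions, there is a finite list of functions $\mu$ with the following property. For each block, one of them makes the display at most $\epsilon$ for all $\beta$ within a fixed distance of $\beta_0$.

Let $\Pi$ now be the residual projection of the whole piece. Stacking observations as rows,

$$Z-(V-\mu)=-(\mathbf I-\Pi)(V-\mu_\beta)-(\mathbf I-\Pi)(\mu_\beta-\mu)+\Pi\mu .$$

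Given the $U_i$, the rows of $V-\mu_\beta$ are independent and centered, and $\mathbf I-\Pi$ has rank $O(1/\ell)$. So the first term has mean squared norm $O(1/\ell)=o(m)$. The other two have mean squared norms $O(m\epsilon)$ and $O(m\ell^2)$.

Lemma 2 lets us replace $w_i$ by $g'(U_i^0)$. The law of large numbers then gives $E|G/m-S_j|\lesssim\sqrt\epsilon+o(1)$. This proves (A.6).

The last round contains all but $o(n)$ observations, and $G/m$ is bounded. By (A.6), Lemma 1 and the choice of $K_n$, both $A_{R+1}/n$ and $B_{R+1}/n$ equal $\mathcal I_n+o_p(1)$. The argument with good points in Lemma 3(c) gives $S_j\succeq c\,\mathbf I$. So the eigenvalues of $\mathcal I_n$ are bounded away from zero and infinity. Hence $n\hat\Sigma=\mathcal I_n^{-1}+o_p(1)$, and (a) follows from (2.3).

(b) If $I(F)<\infty$, then C4 holds and (a) applies. If $I(F)=\infty$, then (A.6) still holds, and $\hat\iota\to\infty$ in probability. Replacing $\hat\iota$ by $\min(\hat\iota,x)$ gives $A_{R+1}/n\succeq xS_1+o_p(1)$ for every $x$. Thus $n\hat\Sigma\to0$ in probability.

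It remains to apply the delta method. Let $\Gamma=\partial\gamma/\partial\beta$ at $\beta_0$. Its columns span $\gamma_0^\perp$. Since $\mathbf S\gamma_0=0$, we have $\Gamma^\top\mathbf S\Gamma=S_1$. Therefore $\Gamma S_1^{-1}\Gamma^\top=\mathbf S^-$. ∎

For the lower bound, we would like to hide a change of index by a change of link that interpolates it at the design points. However, the link must be chosen before the design points are drawn. The next lemma overcomes this by making the interpolant a posterior mean under a random design density.

Say that a function of $\mathbf x_1,\dots,\mathbf x_k$ has *product norm* at most $\Lambda$ if it equals $\int\prod_if_{i,\omega}(\mathbf x_i)\,\tau(d\omega)$, where $|f_{i,\omega}|\le1$ and $\tau$ has total variation at most $\Lambda$. This norm is subadditive and submultiplicative. Vector functions are treated coordinatewise.

**Lemma 4.** Let $b_0=0$. For $1\le k\le D$, let $b_k$ be a symmetric $\mathbb R^d$-valued function of $k$ points with product norm at most $\Lambda$. There are a random function $q$ with values in $[1/2,3/2]$ and a random vector $\zeta$ with $|\zeta|\le C(D,d)\Lambda$ such that

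$$E\Big\{\zeta\prod_{i=1}^kq(\mathbf x_i)\Big\}=b_k(\mathbf x_1,\dots,\mathbf x_k)\,E\prod_{i=1}^kq(\mathbf x_i),\qquad 0\le k\le D .$$

**Proof.** We first find a vector measure $\tau$ on such functions $q$, of total variation $O(\Lambda)$, such that $\int\prod_{i\le k}q(\mathbf x_i)\,\tau(dq)=b_k$ for all $k\le D$ simultaneously.

By symmetrization and polarization, $b_k$ is an integral of products $\prod_{i\le k}f(\mathbf x_i)$ with $|f|\le1$, against a measure of variation $O(\Lambda)$. For one such $f$, let $q=y(1+tf)$, where $y\in[3/4,1]$ and $t\in[0,1/4]$. For $k'\le D$, the coefficient of $y^kt^k$ in $\prod_{i\le k'}q(\mathbf x_i)$ is $\prod_{i\le k}f(\mathbf x_i)$ if $k'=k$, and zero otherwise. This coefficient is a fixed linear combination of the values on a $(D+1)\times(D+1)$ grid of $(y,t)$. Integrating over $f$ and summing over $k$ gives $\tau$.

Now let $\mu_0$ be the unit mass at $q\equiv1$. Given a finite positive measure $\mu_r$, apply the first step to the functions $b_k\int\prod_iq(\mathbf x_i)\,\mu_r(dq)$. This gives a measure $\tau_r$ with $\|\tau_r\|\le C_1\Lambda\|\mu_r\|$. Put $\mu_{r+1}=|\tau_r|/(2C_1\Lambda)$.

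The series $\mu=\sum\mu_r$ and $\bar\tau=\sum\tau_r$ converge, and $|\bar\tau|\le2C_1\Lambda\mu$. Take $q\sim\mu/\|\mu\|$ and $\zeta=d\bar\tau/d\mu$. ∎

In the rest of the Appendix, $\bar m=2n/M$, $\theta$ is a scalar, and constants depend only on $p,s,D$.

**Lemma 5.** Assume the conditions of Theorem 3.2. Let $D,J\ge1$ be integers, let $0<h\le1/\bar m$, and put

$$\theta=c\,h^s2^{-J}J^{-D-4}$$

with $c$ small. There are two priors on the subclass described in Theorem 3.2, with $\beta_0=0$ and $\beta_0=(\theta,0,\dots,0)^\top$ respectively, whose mixture laws satisfy

$$\mathrm{TV}^2\le C\{n\theta^22^{-J}J^D+nh^{2s}(\bar mh)^D\}. \tag{A.7}$$

**Proof.** The priors are independent across blocks, so we describe one block. The errors are $N(0,1)$, and $P_*$ is the uniform law on the unit ball.

*Links.* Let $\phi$ be $\exp\{-1/(1-z^2)\}1\{|z|<1\}$ divided by the sum of its integer translates. Then

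$$\sum_{l\in\mathbb Z}\phi(z-l)=1,\qquad \int\phi=1,\qquad |\phi'|\lesssim\phi\log^2(e/\phi).$$

For $\omega\in[-1,1]^D$, let $P_\omega$ be the polynomial of degree less than $D$ with coefficient vector $\omega$. Put $a=c_0h^s$ and

$$g(u)=g_*(u)+a\sum_{|l|\le2/h+2}(\phi P_{\omega_l})(u/h-l).$$

Here $g_*$ is a fixed smooth, compactly supported function equal to $u$ on $[-2,2]$. For small $c_0$, these links satisfy C2 and have slope at least $1/2$ on $[-2,2]$.

Let $z=z_l(\mathbf x)=(x_1+\theta x_2)/h-l$, and call $\{|z|\le2\}$ *cell $l$*. Each point lies in at most five cells. When $\beta_0=(t,0,\dots,0)^\top$ with $0\le t\le\theta$, the regression function is $x_1+\sum_lW_{l,t}(\mathbf x;\omega_l)$, where

$$W_{l,t}(\mathbf x;\omega)=tx_2\phi(z)+a(\phi P_\omega)\{z+(t-\theta)x_2/h\}.$$

This term vanishes outside cell $l$, because $\theta\le h$. It is $O(a)$, and its first two derivatives in $t$ are bounded, because $s\ge2$. Define

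$$d(\mathbf x;\omega)=x_2\Big[1+\frac ah\Big\{P_\omega'(z)+P_\omega(z)\frac{\phi'(z)}{\phi(z)}1(\phi(z)>2^{-J})\Big\}\Big].$$

Then $d$ is affine in $\omega$, with coefficients $O(J^2)$. Moreover $\phi d=O(1)$, and

$$\partial_tW_{l,t}\big|_{t=\theta}=\phi(z)d(\mathbf x;\omega)+O(J^22^{-J}). \tag{A.8}$$

*Interpolation.* Take a smooth $\chi\ge0$ supported on $2\le|t|\le8$, with $\sum_{r\ge0}\chi(2^rt)=1$ for $0<|t|\le4$. For $k\le D$ points in a cell, with coordinates $z_1,\dots,z_k$, put

$$\kappa_i=\sum_{(r_{i'})}\ \prod_{i'\ne i}\chi\{2^{r_{i'}}(z_i-z_{i'})\}.$$

The sum is over nonnegative integers $r_{i'}$, $i'\ne i$, whose total is at most $J$. Thus $0\le\kappa_i\le1$, and $\kappa_1=1$ when $k=1$. Call the configuration *bad* if some $\kappa_i\ne1$. This requires $k\ge2$ and $\prod_{i'\ne i}|z_i-z_{i'}|\le8^D2^{-J}$. So the bad set has measure $O(2^{-J}J^D)$ in $[-2,2]^k$.

Let $b_k(\omega)\in\mathbb R^D$ be the coefficient vector of the polynomial

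$$z\mapsto\sum_{i=1}^k\kappa_i\,d(\mathbf x_i;\omega)\prod_{i'\ne i}\frac{z-z_{i'}}{z_i-z_{i'}} .$$

Its value at $z_i$ is $\kappa_id(\mathbf x_i;\omega)$. The vector field $b_k$ is affine in $\omega$ and symmetric in the points.

The Fourier transform of $\chi(2^rt)/t$ has $L^1$ norm $O(2^r)$. By Fourier inversion, this function of $t=z_i-z_{i'}$ has product norm $O(2^r)$. The coefficients of $b_k$ therefore have product norm at most $\Lambda=C2^JJ^{D+2}$.

*Design.* Apply Lemma 4 to these coefficients, independently in each cell. This gives functions $q_l$, extended by one outside their cells, and affine vector fields $\zeta_l(\omega)$ with coefficients $O(\Lambda)$.

Let $q=\prod_lq_l$. Reweight the joint law of $(q_l,\zeta_l)_l$ in proportion to $(\int q\,dP_*)^{n_j}$. Take $q/\int q\,dP_*$ as the design density with respect to $P_*$. It lies between $3^{-5}$ and $3^5$.

The reweighting cancels the normalizing constants in the likelihood. So, given the design points, the pairs $(q_l,\zeta_l)$ are independent, and each has its original law tilted by $\prod_iq_l(\mathbf X_i)$. By Lemma 4,

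$$E(\zeta_l\mid\text{design})=b_k\quad\text{if cell }l\text{ contains }k\le D\text{ points}. \tag{A.9}$$

This part of the prior is the same under both hypotheses.

*Coefficients.* Let $\pi(\omega)$ be the product of $\phi$ over the $D$ coordinates of $\omega$. On $[-1,1]^D$, put $\pi_0=(1-2^{-J})\pi+2^{-J-D}$. Then $\pi+|\nabla\pi|\lesssim J^2\pi_0$.

Under the first prior, the $\omega_l$ are i.i.d. with density $\pi_0$, independently of everything else. Under the second, given all $(q_l,\zeta_l)$, they are independent with densities

$$\pi_0+(1-2^{-J})\frac\theta a\operatorname{div}(\pi\zeta_l). \tag{A.10}$$

These functions integrate to one. They are nonnegative because $\theta J^2\Lambda/a$ is small. Given the design, the $\omega_l$ remain independent. When (A.9) applies, the conditional density of $\omega_l$ is (A.10) with $b_k$ in place of $\zeta_l$.

*Distance.* Condition on the design, whose law is the same under both priors. Split each error into five independent $N(0,1/5)$ parts, and assign one part to each cell containing the point. Reveal, for each cell, the vector of values of $W_{l,t}$ at its points plus the assigned noise. This can only increase the distance. These vectors are independent, so their squared Hellinger distances $H_l^2$ may be added.

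If a cell contains $k>D$ points, then $W_{l,t}=O(a)$ and convexity give $H_l^2\lesssim ka^2$.

Suppose that $1\le k\le D$. Let $W_t\in\mathbb R^k$ collect the values of $W_{l,t}$, and let $\mathcal N_y(w)$ be the $N(w,\mathbf I/5)$ density at $y$. Let $p_0,p_1$ be the two mixture densities. Integration by parts in $\omega$ gives

$$\frac\theta a\int\mathcal N_y(W_\theta)\operatorname{div}(\pi b_k)\,d\omega=-\theta\int\sum_i\partial_i\mathcal N_y(W_\theta)\,\kappa_i\phi(z_i)d(\mathbf x_i;\omega)\,\pi\,d\omega .$$

By (A.8), this cancels the first-order term of $\int\{\mathcal N_y(W_\theta)-\mathcal N_y(W_0)\}\pi_0\,d\omega$. The only errors come from the remainder in (A.8), the uniform part of $\pi_0$, and the factors $1-\kappa_i$. Therefore

$$|p_1(y)-p_0(y)|\lesssim\theta\,(J^22^{-J}+1_{\rm bad}+\theta)\,e^{C|y|}\mathcal N_y(0).$$

Also $p_0(y)\gtrsim e^{-C|y|}\mathcal N_y(0)$, and $\theta\le2^{-J}$. Hence

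$$H_l^2\le\int(p_1-p_0)^2/p_0\lesssim\theta^2(2^{-J}+1_{\rm bad}).$$

The design is a mixture of i.i.d. laws with bounded densities, and $n_jh\le\bar mh\le1$. So, for each cell,

$$P(k\ge1)\lesssim\bar mh,\qquad P(k\le D,\ \text{bad})\lesssim\bar mh\,2^{-J}J^D,\qquad E\{k1(k>D)\}\lesssim(\bar mh)^{D+1}.$$

Summing over the $O(M/h)$ cells of all blocks gives (A.7). ∎

**Proof of Theorem 3.2.** (a) Pass to a subsequence on which $T_n\ge T_*>0$. In Lemma 5 take $D=1$ and $h=(\tau/n)^{1/(2s)}$, with $\tau$ a small constant. Then $\bar mh\le2(\tau/T_*)^{1/(2s)}$. The number $\theta_*=\sqrt n\,\theta\in(0,1]$ does not depend on $n$, and

$$\mathrm{TV}^2\lesssim\theta_*^2\,(J2^{-J}+4^JJ^{10}\bar mh).$$

Given $\epsilon>0$, choose $J$ large and then $\tau$ small, so that $\mathrm{TV}\le\epsilon\theta_*$.

Suppose that (2.3) holds uniformly, with constant $C$. Consider the event that the first coordinate of $\hat\Sigma^{-1/2}\hat\beta$ is positive. Under the first prior, its probability tends to $1/2$. Under the second, its probability is at least $\Phi(\theta_*/\sqrt C)-o(1)$, because $(\hat\Sigma^{-1/2})_{11}\ge\sqrt{n/C}$ with probability tending to one. Hence $\Phi(\theta_*/\sqrt C)-1/2\le\epsilon\theta_*$. This is false for small $\epsilon$.

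(b) Fix $D>2s/\eta$, and suppose first that $T_n$ exceeds a large constant. Take $\bar mh=T_n^{-1/D}$, so that $nh^{2s}\asymp T_n^{1-2s/D}$. Choose $J$ with $2^{3J}\asymp nh^{2s}$. The two terms in (A.7) are then $O(J^{-D-8})$ and $O(T_n^{-2s/D})$, so $\mathrm{TV}\le1/2$. Moreover,

$$\sqrt n\,\theta\asymp(nh^{2s})^{1/6}J^{-D-4}\gtrsim T_n^{1/6-\eta}.$$

Under one of the two priors, any estimator errs by at least $\theta/2$ with probability at least $(1-\mathrm{TV})/2\ge1/4$.

If $T_n$ is below that constant, give every block the link $g_*$ and the design $P_*$. Compare $\beta_0=0$ with $\beta_0=(n^{-1/2},0,\dots,0)^\top$. The Kullback–Leibler divergence is at most $1/2$, so Pinsker's inequality again gives $\mathrm{TV}\le1/2$. ∎

## References

Aronow, P. M. and Lopatto, P. (2026). On rates attainable under random design: a negative answer to a problem of Robins. Preprint (cited from memory).

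Chen, X., Liu, W. and Zhang, Y. (2019). Quantile regression under memory constraint. *The Annals of Statistics* **47** 3244–3273.

Cox, D. D. (1985). A penalty method for nonparametric estimation of the logarithmic derivative of a density function. *Annals of the Institute of Statistical Mathematics* **37** 271–288.

Duan, R., Ning, Y. and Chen, Y. (2022). Heterogeneity-aware and communication-efficient distributed statistical inference. *Biometrika* **109** 67–83.

Gu, J. and Chen, S. X. (2023). Distributed statistical inference under heterogeneity. *Journal of Machine Learning Research* **24**.

Huber, P. J. (1964). Robust estimation of a location parameter. *The Annals of Mathematical Statistics* **35** 73–101.

Jiang, R., Qian, W. M. and Zhou, Z. G. (2016). Weighted composite quantile regression for single-index models. *Journal of Multivariate Analysis* **148** 34–48.

Jiang, R. and Yu, K. (2020). Single-index composite quantile regression for massive data. *Journal of Multivariate Analysis* **180** 104669.

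Ma, Y. and Zhu, L. (2013). Efficient estimation in sufficient dimension reduction. *The Annals of Statistics* **41** 250–268.

Neyman, J. and Scott, E. L. (1948). Consistent estimates based on partially consistent observations. *Econometrica* **16** 1–32.

Robins, J., Tchetgen Tchetgen, E., Li, L. and van der Vaart, A. (2009). Semiparametric minimax rates. *Electronic Journal of Statistics* **3** 1305–1321.

Shen, Y., Gao, C., Witten, D. and Han, F. (2020). Optimal estimation of variance in nonparametric regression with random design. *The Annals of Statistics* **48** 3589–3618.

Volgushev, S., Chao, S.-K. and Cheng, G. (2019). Distributed inference for quantile regression processes. *The Annals of Statistics* **47** 1634–1662.

Wang, L., Brown, L. D. and Cai, T. T. (2011). A difference based approach to the semiparametric partial linear model. *Electronic Journal of Statistics* **5** 619–641.

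Xu, J., Jia, Y., Chen, Y. and Chen, X. (2026). Finite-smoothing efficiency and inference in single-index models. *arXiv:2611.22384*.

Yatchew, A. (1997). An elementary estimator of the partial linear model. *Economics Letters* **57** 135–143.

Zhao, T., Cheng, G. and Liu, H. (2016). A partially linear framework for massive heterogeneous data. *The Annals of Statistics* **44** 1400–1437.

Zou, H. and Yuan, M. (2008). Composite quantile regression and the oracle model selection theory. *The Annals of Statistics* **36** 1108–1126.
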